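# A Folk Theorem for Subjective Q-Learning Equilibria and Its Sharp Monitoring Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who runs Q-learning on a private memory state treats that state as Markovian, and may settle on a policy that is optimal only in the model which the policy itself induces. We ask which outcomes such subjective Q-learning equilibria sustain in repeated games with private monitoring, when arbitrary finite memories are allowed. Let $\beta$ be the discount factor, $\varepsilon$ the exploration probability and $\kappa$ the strength of the signals. For patient agents who explore rarely, the answer is governed by $\delta=\beta^{\log\kappa^2/\log\varepsilon}$. If $\delta\to1$, every strictly individually rational outcome is a limit of strict subjective equilibria, each of which independent Q-learning reaches with positive probability. This holds even for signals exponentially weaker than Nash equilibria require, and the deviations that agents avoid would go unpunished. If $\delta\to0$, only correlated equilibria of the stage game survive. For intermediate $\delta$, all limit outcomes lie in an explicit polytope, which gives the sharp threshold for every pure outcome, and for every outcome when agents can burn money. The restrictions follow from a conservation law: whatever their memories, agents cannot forget information about each other faster than the signals supply it. We also obtain an asymptotically sharp bound on the gap between subjective and objective equilibrium in finite partially observed stochastic games.

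## 1 Subjective and Objective Incentives of Independent Learners

A learning agent rarely knows the state of the system in which it acts. It keeps a summary of what it has seen and done, and learns as though this summary were the state of a Markov decision process (MDP). Under a fixed exploration policy, Q-learning then converges to the solution of an MDP obtained by averaging over the invariant measure (Singh et al., 1994; Kara & Yüksel, 2024). When each agent's policy is optimal for the MDP so obtained, the agents are in a *subjective Q-learning equilibrium*. The concept is due to Yongacoglu et al. (2024). Anonymous (n.d.), the starting point of this paper, formulates it for general hidden dynamics and studies existence and convergence.

Existence and convergence leave open what the concept predicts. Anonymous (n.d.), following Saldi et al. (2024), notes that subjective equilibria are approximately objective when the state is finely quantized and the model is regular enough. But each agent's memory is part of the state, and the other agents cannot observe it. We therefore fix a game, allow all finite memories, and ask which long-run distributions of actions can occur.

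The answer depends on a balance between exploration and information. A subjective model is wrong only where the memory discards information, and we show that signals of strength $\kappa$ allow only $O(\kappa^2)$ nats to be discarded per period. A memory state that takes $k$ exploratory actions to reach can have probability of order $\varepsilon^k$, so an error there costs little information. A false threat can thus be placed

$$d=\frac{\log\kappa^2}{\log\varepsilon}$$

deviations away from the equilibrium path, and essentially no nearer. The agent discounts this threat by $\beta^d$.

Related equilibrium concepts include those of Fudenberg & Levine (1993), Fershtman & Pakes (2012) and Dudebout & Shamma (2012). For the last of these, Hamed et al. (2026) prove convergence under weak coupling with fixed memories. For a single coarse Q-learner, Satpathy (2026) shows that orders of rarity determine the valuation of seldom used actions. Our construction also relies on such a hierarchy.

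The closest result is the folk theorem of Ashkenazi-Golan et al. (2024). They show that Q-learning converges locally to strict objective equilibria under perfect or public monitoring, and they leave private monitoring without a general folk theorem. For rational players, Sugaya (2022) proves a folk theorem under fixed private monitoring. Sugaya & Wolitzky (2023) show that Nash equilibrium outcomes approach static correlated equilibria when, in our notation, $\kappa^2/(1-\beta)\to0$. No argument that passes through Nash equilibria can cross this barrier, and our folk theorem holds far beyond it. In simulations, Calvano et al. (2020) find collusion supported by punishments. Lopes de Moraes & De-Losso (2026) report collusion without deterrence and suggest self-confirming beliefs as an interpretation.

**Contributions.**

- Theorem 3.1 bounds the true gain from deviating from a subjective equilibrium by a power of the rate at which the agent forgets. It applies to every finite partially observed stochastic game and is asymptotically sharp.
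- Theorem 3.2 bounds the total rate of forgetting in a repeated game by the information in one period's signals, uniformly over memories.
- Theorem 4.1 shows that all limit outcomes lie in an explicit polytope $\mathcal P_\delta$.
- Theorem 5.1, the main result, gives the converse. For $\delta=1$ it is a folk theorem in strict equilibria under private monitoring, with no public randomization or communication channel. For $0<\delta<1$ it matches Theorem 4.1 for pure outcomes and for games with money burning.

## 2 Towards a Characterization: Subjective Models, Memories and Private Monitoring

### 2.1 Subjective Q-Learning Equilibrium with Exploration

There are $N$ agents and a hidden state $X_t$ in a finite set, with transition kernel $\mathcal T(x'|x,\mathbf u)$. Agent $i$ perceives $Y^i_t=\rho^i(X_t)$ and chooses $U^i_t$ from a finite set $\mathbb U^i$ with at least two elements. It receives $r^i(X_t,\mathbf U_t)\in[0,1]$. We use rewards instead of costs and normalize discounted sums by $1-\beta$.

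Let $A=\max_i|\mathbb U^i|$ and $0<\varepsilon<1/A$. Policies are stationary and satisfy $\gamma^i(u|y)\ge\varepsilon$. Given a profile $\gamma$ and an invariant law $\pi$, consider the stationary process. On the perceived states of positive probability, the *subjective MDP* of Agent $i$ is

$$R^i(y,u)=E[r^i(X_0,\mathbf U_0)\mid Y^i_0=y,U^i_0=u],\qquad P^i(y'|y,u)=P(Y^i_1=y'\mid Y^i_0=y,U^i_0=u).$$

Its optimality equation is

$$Q^i(y,u)=(1-\beta)R^i(y,u)+\beta\sum_{y'}P^i(y'|y,u)V^i(y'),\qquad V^i(y)=\max_uQ^i(y,u).\tag{1}$$

**Definition 2.1.** *The pair $(\gamma,\pi)$ is a subjective Q-learning equilibrium if $\gamma^i(u|y)>\varepsilon$ only when $u$ maximizes $Q^i(y,\cdot)$. Its outcome is the law of $\mathbf U_0$. It is strict if all maximizers are unique, $\pi$ is the only invariant law, and every perceived state has positive probability.*

This is Definition 3.1 of Anonymous (n.d.) with the exploration made explicit. Let $v^i$ be the stationary expected reward. In equilibrium, $\sum_u\gamma^i(u|y)Q^i(y,u)\ge V^i(y)-A\varepsilon$. Averaging (1) under the stationary law gives

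$$E[V^i(Y^i_0)]\le v^i+\frac{A\varepsilon}{1-\beta}.\tag{2}$$

Q-learning moves the entry at $(Y^i_t,U^i_t)$ towards $(1-\beta)r^i(X_t,\mathbf U_t)+\beta\max_uQ^i_t(Y^i_{t+1},u)$, with step size $1/(1+\text{number of visits to the entry})$.

**Theorem 2.1** (Singh et al. (1994); Kara & Yüksel (2024))**.** *Suppose the agents follow a fixed profile $\gamma$ whose unique invariant law charges every perceived state. Then, from any initial state and tables, $Q^i_t\to Q^i$ almost surely.*

Strict equilibria also attract the usual online algorithm, in which each agent gives probability $\varepsilon$ to each action other than its current greedy action. This is a familiar lock-in effect; compare Ashkenazi-Golan et al. (2024).

**Proposition 2.1.** *Let $(\gamma,\pi)$ be strict. From any initial state and tables, with positive probability, independent online Q-learners follow $\gamma$ from some time on and $Q^i_t\to Q^i$ for all $i$.*

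*Proof.* Let $E_T$ be the event that at all times $t\ge T$ the tables have the same unique maximizers as the $Q^i$. By Theorem 2.1, under the fixed profile $\gamma$ there are $T$ and a history of length $T$ which occurs together with $E_T$ with positive probability. This history also has positive probability under online learning, and it produces the same tables. Afterwards the two processes can be coupled to agree on $E_T$. □

### 2.2 Repeated Games with Private Monitoring

Now let $N\ge2$, and let rewards $r^i(\mathbf u)$ depend only on actions. After each period Agent $i$ sees a signal $O^i_t$ from a finite set. The signal profile has law

$$p_\kappa(\cdot|\mathbf u)=(1-\kappa)\,q+\kappa\,p(\cdot|\mathbf u),\qquad 0<\kappa<1,$$

where $q=q^1\otimes\cdots\otimes q^N$ is noise with full support. The rewards, $p$ and $q$ are fixed throughout.

**Assumption 2.1.** *(i) For $i\ne i'$ there is a vector-valued function $\varphi^{ii'}$ such that, for every $\mathbf u$, the mean of $\varphi^{ii'}(u^i,O^i)$ under $p(\cdot|\mathbf u)$ is the indicator vector of $u^{i'}$. (ii) No reward $r^i$ is independent of $u^i$.*

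Part (i) is statistical identifiability. It holds, for example, if $p$ reveals the actions. Every full-support monitoring structure with this property equals $p_\kappa$ for some $p$ satisfying (i) and some $\kappa<1$.

A *memory* for Agent $i$ is a finite set $\mathbb Y^i$ with an update kernel $f^i(y'|y,u^i,o^i)$, implemented with private randomness. This is an agent state in the sense of Dong et al. (2022), and it includes history windows of any length. The Q-table is indexed by the memory state, so Section 2.1 applies with $X_t=(Y^1_t,\dots,Y^N_t)$. Rewards enter the Q-table but not the memory, and only their conditional means matter for equilibrium.

For a distribution $\mu$ on action profiles, define

$$v^i(\mu)=\sum_{\mathbf u}\mu(\mathbf u)r^i(\mathbf u),\qquad b^i(\mu)=\max_{\psi:\mathbb U^i\to\mathbb U^i}\sum_{\mathbf u}\mu(\mathbf u)r^i(\psi(u^i),u^{-i}),$$

$$a^i(\mu)=\sum_{\mathbf u}\mu(\mathbf u)\min_zr^i(z,u^{-i}),\qquad m^i=\min_\lambda\max_zr^i(z,\lambda).$$

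Here $\lambda$ ranges over all distributions of $u^{-i}$, so $m^i$ is the correlated minmax value. For $\delta\in[0,1]$, let $\mathcal P_\delta$ be the polytope of all $\mu$ such that

$$v^i(\mu)\ \ge\ (1-\delta)\,b^i(\mu)+\delta\max\{m^i,a^i(\mu)\}\qquad\text{for all }i.\tag{3}$$

Thus $\mathcal P_0$ is the set of correlated equilibria. Since $v^i\ge a^i$, the set $\mathcal P_1$ consists of all individually rational distributions.

## 3 Forgetting and the Gap between Subjective and Objective Equilibria

We begin in the general model of Section 2.1. The *forgetting rate* of Agent $i$ is the stationary conditional mutual information, in nats,

$$F^i=I\big(X_1;(Y^i_0,U^i_0)\,\big|\,Y^i_1\big).$$

A *deviation* $\sigma$ chooses $U^i_t$ from $(Y^i_0,U^i_0,\dots,Y^i_t)$ and private randomness. The others follow $\gamma$, and $X_0\sim\pi$. Since $\gamma^i$ charges every action, the state stays in the support of $\pi$. The deviation has *depth* $k\le\infty$ if it follows $\gamma^i$ from period $k$ on. Let $r_t(\sigma)$ be its true expected reward in period $t$, and let $\hat r_t(\sigma)$ be the same quantity in the subjective MDP.

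The next lemma is a simulation lemma in the manner of Kearns & Singh (2002); see also Subramanian et al. (2022). The model error is controlled only on average, so exploration enters through a change of measure.

**Lemma 3.1.** *If $\sigma$ has depth $k$, then*

$$|r_t(\sigma)-\hat r_t(\sigma)|\le\sum_{s=1}^t\sqrt{F^i\varepsilon^{-\min\{s,k\}}/2}.$$

*Proof.* Let $H_s$ be the process under $\sigma$ in which the hidden state is redrawn from $\pi(\cdot|Y^i)$ on arrival at each of the times $1,\dots,s$. The expected period-$t$ reward is $r_t$ under $H_0$ and $\hat r_t$ under $H_t$.

In both $H_{s-1}$ and $H_s$, the agent's history through $U^i_{s-1}$ is distributed as in the subjective MDP. Suppose this history ends in $(y,u)$. Then $X_s$ has law $P(X_1\in\cdot\,|Y^i_0=y,U^i_0=u)$ in $H_{s-1}$, and law $\sum_{y'}P^i(y'|y,u)\pi(\cdot|y')$ in $H_s$. Afterwards the processes follow the same rules. The relative entropy $\mathcal K(y,u)$ of the first law with respect to the second has stationary mean $F^i$.

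In the subjective MDP, the policy $\gamma^i$ preserves the stationary law of $(Y^i,U^i)$. The likelihood ratio of the history under $\sigma$ to that under $\gamma^i$ is at most $\varepsilon^{-\min\{s,k\}}$. Hence the mean of $\mathcal K$ under $\sigma$ is at most $F^i\varepsilon^{-\min\{s,k\}}$. Apply Pinsker's and Jensen's inequalities and sum over $s$. □

**Theorem 3.1.** *[Subjective and Objective Equilibrium] Let $\varepsilon\le\beta^2/4$. In any subjective Q-learning equilibrium, every deviation of Agent $i$ satisfies*

$$(1-\beta)\sum_{t\ge0}\beta^tr_t(\sigma)\ \le\ v^i+(4-3\beta)\,(F^i)^{\log\beta/\log\varepsilon}+\frac{A\varepsilon}{1-\beta}.$$

*Proof.* The subjective value of $\sigma$ is at most $E[V^i(Y^i_0)]$. By (2), it suffices to bound the difference between the true and subjective values. The cases $F^i=0$ and $F^i\ge1$ are immediate. Otherwise write $F^i=\varepsilon^{x}$ with $x>0$. Lemma 3.1 gives $|r_t-\hat r_t|\le\min\{1,\sqrt2\,\varepsilon^{(x-t)/2}\}$, so the difference is at most

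$$\beta^x+\sqrt2(1-\beta)\beta^x\sum_{0\le t<x}(\sqrt\varepsilon/\beta)^{x-t}\le\beta^x\big(1+3(1-\beta)\big).$$

Finally, $\beta^x=(F^i)^{\log\beta/\log\varepsilon}$. □

For repeated games, $F^i$ can be bounded without any knowledge of the memories. Similar balances between acquired and discarded information appear in stochastic thermodynamics (Still et al., 2012; Horowitz & Esposito, 2014).

**Theorem 3.2.** *[Conservation of Information] In the model of Section 2.2, for all memories, stationary policies and invariant laws,*

$$\sum_iF^i\le C_0\kappa^2,\qquad C_0=\max_{\mathbf u}\sum_{\mathbf o}\frac{(p(\mathbf o|\mathbf u)-q(\mathbf o))^2}{q(\mathbf o)}.$$

*Proof.* Let $\mathrm{TC}$ denote the relative entropy of a joint law with respect to the product of its marginals. It is at most the relative entropy with respect to any other product law. Put $Z^i=(Y^i_0,U^i_0,O^i_0)$, and compare the law of $Z$ with $\prod_iP(Y^i_0=y^i)\gamma^i(u^i|y^i)q^i(o^i)$. The chain rule and the $\chi^2$ bound on relative entropy give

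$$\mathrm{TC}(Z)\le\mathrm{TC}(Y_0)+E\,\mathrm{KL}\big(p_\kappa(\cdot|\mathbf U_0)\,\|\,q\big)\le\mathrm{TC}(Y_0)+C_0\kappa^2.$$

Replace $Z^i$ by $Y^i_1$ for $i=1,\dots,N$ in turn. At step $i$ the other coordinates are $J=(Y^1_1,\dots,Y^{i-1}_1,Z^{i+1},\dots,Z^N)$. The memory updates use independent randomness, so by data processing this step lowers $\mathrm{TC}$ by

$$I(Z^i;J)-I(Y^i_1;J)=I(Z^i;J\mid Y^i_1)\ge I(Z^i;Y^{-i}_1\mid Y^i_1)\ge F^i.$$

Thus $\sum_iF^i\le\mathrm{TC}(Z)-\mathrm{TC}(Y_1)$. By stationarity, $\mathrm{TC}(Y_1)=\mathrm{TC}(Y_0)$. □

## 4 Restrictions on Outcomes under Arbitrary Memories

From now on we work in the repeated game. All limits are taken along the following sequence.

**Assumption 4.1.** *The parameters $(\beta,\varepsilon,\kappa)$ vary along a sequence on which $\beta\to1$, $\varepsilon/(1-\beta)\to0$ and $\beta^d\to\delta\in[0,1]$, where $d=\log\kappa^2/\log\varepsilon$.*

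The second condition says that exploration is rare within one planning horizon. The third says that $(1-\beta)d\to\tau:=\log(1/\delta)$. Any fixed $\kappa$ gives $\delta=1$.

**Theorem 4.1.** *[Necessary Conditions] Let Assumption 4.1 hold. For each term of the sequence choose any memories and any subjective Q-learning equilibrium. Every limit point of the outcomes lies in $\mathcal P_\delta$.*

*Proof.* Pass to a subsequence on which the outcomes converge to $\mu$. Fix $i$ and omit it from $v,b,a,m,R,V$. Given $Y^i_0$, the actions $U^i_0$ and $U^{-i}_0$ are independent. Therefore $\max_uR(y,u)\ge m$ for every $y$, and so $V\ge m$. By (2), $v(\mu)\ge m$, which settles the case $\delta=1$.

Let $\delta<1$. Fix $0<\tau_1<\tau$ and $\tau_2>\tau_1$, and put $k=\lfloor\tau_1/(1-\beta)\rfloor$ and $T=\lfloor\tau_2/(1-\beta)\rfloor$. Eventually $d-k$ exceeds a positive multiple of $1/(1-\beta)$. Hence

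$$T\varepsilon^{(d-k)/2}\to0,\qquad T\kappa=T\varepsilon^{d/2}\to0.\tag{4}$$

Let $\psi$ attain $b(\mu)$, and consider the following deviation of depth $k$. The agent simulates a private copy $(\tilde Y_t,\tilde U_t)$ of its memory and policy, started at $Y^i_0$ and fed with independent draws from $q^i$. It plays $\psi(\tilde U_t)$ for $t<k$ and follows $\gamma^i$ afterwards.

If $\kappa$ were replaced by zero, with the same initial law, the process $(\tilde U_t,U^{-i}_t)$ would have the law that $(U^i_t,U^{-i}_t)$ has without the deviation. This replacement changes either law up to time $T$ by at most $T\kappa$ in total variation. So $(\tilde U_t,U^{-i}_t)$ has law $\mu+o(1)$, uniformly for $t\le T$. It follows that

$$r_t\ge b(\mu)-o(1)\quad(t<k),\qquad r_t\ge a(\mu)-o(1)\quad(k\le t\le T).$$

By Lemma 3.1, Theorem 3.2 and (4), the same bounds hold for $\hat r_t$. In the subjective MDP the agent may use this deviation throughout, or may switch to an optimal policy at time $k$. Hence

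$$E[V(Y^i_0)]\ge(1-\beta^k)b(\mu)+\max\{(\beta^k-\beta^T)a(\mu),\ \beta^km\}-o(1).$$

Use (2) and pass to the limit. Letting $\tau_2\to\infty$ and then $\tau_1\uparrow\tau$ gives (3). □

## 5 A Folk Theorem via Debts and Selectively Remembered Threats

We say that Agent $i$ *can burn money* if it has an action $z$ with $r^i(z,u^{-i})\le2m^i-\max r^i$ for all $u^{-i}$. Adding a sufficiently costly copy of an existing action, and rescaling rewards, produces this property.

**Theorem 5.1.** *[Folk Theorem and Sharp Threshold] Let Assumptions 2.1 and 4.1 hold, and let $\mu$ satisfy one of the following.*

- *(a) $\delta=1$, and $v^i(\mu)>m^i$ for all $i$.*
- *(b) $0<\delta<1$, the inequalities (3) are strict, and $\mu$ is a point mass.*
- *(c) $0<\delta<1$, the inequalities (3) are strict, and every agent can burn money.*

*Then, for all sufficiently late terms of the sequence, there are memories and strict subjective Q-learning equilibria whose outcomes converge to $\mu$. In these equilibria each agent has a deviation whose true value is at least $b^i(\mu)-o(1)$.*

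The last statement says that nobody enforces the outcome. A deviator would keep the whole static gain.

**Corollary 5.1.** *If some $\mu$ satisfies (a) or (c), then the set of equilibrium outcomes over all memories converges to $\mathcal P_\delta$ in Hausdorff distance. So does the set of strict equilibrium outcomes.*

*Proof.* The defining constraints are concave in $\mu$, so the distributions satisfying the hypothesis are dense in $\mathcal P_\delta$. Apply Theorems 4.1 and 5.1 and compactness. □

The construction has three parts. Each agent plays a periodic word and, very rarely, listens to the others and redraws its word. This implements a Gibbs sampler (Geman & Geman, 1984). Each agent also counts its own deviations as a debt, which it repays by playing badly. The accounting uses promised values, as in Abreu et al. (1990). Finally, if the debt overflows, the memory enters a chain of threat states. Almost all other visits to these states are timed to coincide with unfavorable play by the others, so the agent learns that they are worth about $m^i$.

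### 5.1 Periodic Plans

Let $S$ rotate a word of length $L$ one step to the left. A *plan* consists of $S$-invariant sets $\mathbb W^i\subset(\mathbb U^i)^L$ and a strictly positive law $\Pi$ on $\prod_i\mathbb W^i$. We require that $\Pi$ be invariant under simultaneous rotation, and that the law $\mu_\Pi$ of the first letters have full support.

Fix an agent and omit its index. For its word $w$, let $\lambda_w$ be the conditional law of the others' first letters. Define the reward, the largest gain and the largest sacrifice by

$$\bar r(w)=r(w_1,\lambda_w),\qquad G(w)=\max_zr(z,\lambda_w)-\bar r(w),\qquad B(w)=\bar r(w)-\min_zr(z,\lambda_w).$$

Write $\langle f\rangle(w)=L^{-1}\sum_{l=0}^{L-1}f(S^lw)$. The plan is *enforceable* if for each agent there are $g,\ell>0$ such that, at every word,

$$\frac g{g+\ell}<\delta,\qquad\langle\bar r\rangle-\ell>m,\qquad\big\langle\min\{g-G,\ B-\ell\}\big\rangle>0.\tag{5}$$

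**Lemma 5.1.** *In each case of Theorem 5.1 there are enforceable plans with $\mu_\Pi$ arbitrarily close to $\mu$.*

*Proof.* Take a large prime $L$ and an $N\times L$ array of actions whose columns have a full-support empirical law $\mu'$ close to $\mu$. Its rows are the agents' words. We first obtain (5) for a law $\Pi^\circ$ that need not be positive. When $\delta<1$, strictness of (3) means that $\ell_0:=v-\max\{m,a\}$ is positive and $(b-v)/(b-v+\ell_0)<\delta$.

In cases (a) and (b), let $\Pi^\circ$ be uniform on the rotations of the array. Each row is nonconstant and $L$ is prime, so an agent's word determines the rotation. Thus $\lambda_w$ is a point mass, and the averages in (5) are expectations under $\mu'$ of fixed functions of the action profile.

- In case (a), $\langle B\rangle>0$ by Assumption 2.1(ii). Take $g=2$ and $0<\ell<\min\{\langle B\rangle,v(\mu')-m\}$. The minimum in (5) is then $B-\ell$.
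- In case (b), $G=b-v$ and $B=v-a$ at the target profile. Take $g$ slightly above $b-v$ and $\ell$ slightly below $\ell_0$. Then (5) holds with expectations under $\mu$, and hence under every nearby $\mu'$.

In case (c), let $\Pi^\circ$ be the law of the array after a uniformly random permutation of its columns. Then $\lambda_w=\mu'(\cdot|w_1)$. Evaluating $b$ and $v$ at $\mu'$, we have $\langle\bar r\rangle=v$ and $\langle G\rangle=b-v$. Money burning gives $G+B\ge\max r-m\ge b-m$. Take $g$ slightly above $b-v$ and $\ell=b-m-g$. The minimum in (5) is $g-G$, and (5) holds.

Finally, let $\mathbb W^i$ be the set of Agent $i$'s words under $\Pi^\circ$. Mix $\Pi^\circ$ with a small weight of the uniform law on $\prod_i\mathbb W^i$. The strict inequalities persist. □

Fix an enforceable plan. A function with zero mean on each orbit of $S$ has the form $h(w)-h(Sw)$. Apply this to the minimum in (5) less its orbit mean. We obtain a function $h$ and a constant $c_1>0$ with

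$$G(w)+h(w)-h(Sw)\le g-c_1,\qquad B(w)-h(w)+h(Sw)\ge\ell+c_1.\tag{6}$$

Write $\|h\|=\max|h|$. Fix an integer $s$ with $gs\ge2+3\|h\|$, and $\eta\in(0,1/2)$ with $\langle\bar r\rangle-\ell>m+4\eta$. Put

$$C_1=2(g+\ell)s+\|h\|,\qquad c_0=\min\{1,\ c_1/(2C_1)\}.$$

Let $z_w$ minimize $r(\cdot,\lambda_w)$, and let $\lambda^*$ attain the minmax value $m$. With $\eta'=\eta\min_{u^{-i}}\mu_\Pi(u^{-i})$, define

$$\alpha(u^{-i})=\eta'\,\lambda^*(u^{-i})/\mu_\Pi(u^{-i})\le\eta.$$

These objects depend on the agent but stay fixed along the sequence.

### 5.2 The Memories

All agents use the scales

$$\Lambda=\frac{\log(1/\varepsilon)}{1-\beta},\quad n=L\lceil\Lambda^2/\kappa^2\rceil,\quad M=n\lceil\Lambda\rceil,\quad\zeta=\frac1{\Lambda M},\quad\xi=\zeta e^{-\Lambda}.$$

For each agent put $K=\lceil\log\eta/\log\beta\rceil$ and $\Delta_j=g(\beta^{-j-s}-1)$. Let $D$ be the largest integer with $\Delta_D\le\ell$. Both $K$ and $D$ are $O(1/(1-\beta))$, hence $o(\Lambda)$. By Assumption 4.1 and (5),

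$$\zeta=e^{-(\tau+o(1))\Lambda},\qquad\varepsilon^D=e^{-(\tau'+o(1))\Lambda},\qquad\tau':=\log(1+\ell/g)>\tau.\tag{7}$$

Also $\zeta=o(1-\beta)$. The memory has three kinds of states.

- *Play states* $(w,j)$ consist of a word and a debt $0\le j<D$. The agent is *at home* if $j=0$. The prescribed action is $w_1$ at home and $z_w$ otherwise.
- *Listening states* are records of fewer than $n$ own action–signal pairs, including the empty record $\emptyset$.
- *Threat states* are $\bot_1,\dots,\bot_K$.

On each arrival at a listening or threat state $y$, the memory draws a prescribed action from a law $\chi(\cdot|y)$ and stores it. We omit this stored action from $Y^i_t$ until the end of Section 5.4. Each agent's policy gives probability $\varepsilon$ to every action that is not prescribed. The agent *obeys* when it plays the prescribed action.

A record of length $n$ gives an estimate $\hat\omega$ of the others' words as follows. Let

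$$\varphi^{ii'}_\kappa(u,o)=\kappa^{-1}\Big(\varphi^{ii'}(u,o)-(1-\kappa)\sum_{o'}q^i(o')\varphi^{ii'}(u,o')\Big).$$

Under $p_\kappa$ this is an unbiased estimate of the indicator vector of $u^{i'}$. To estimate letter $l$ of Agent $i'$, average it over the positions congruent to $l$ modulo $L$ and take a largest coordinate. An estimated word outside $\mathbb W^{i'}$ is replaced by a fixed element of that set.

**Algorithm 1: Memory Update of Agent $i$**

**Parameters:** the laws $\chi(\cdot|y)$; probabilities $\theta(w,j)\in[c_0,1]$ for $j\ge1$; a fixed word $w^\circ$; weights $\varrho_k\propto\eta^{-k}$ on $\{1,\dots,K\}$ with sum one. Write $j^-=\max\{j-s,0\}$.

1. With probability $\zeta$, *restart*: move to $\emptyset$. Otherwise apply rule 2 or 3.
2. **At a play state $(w,j)$:**
   - If the agent obeyed and $j=0$, move to $(Sw,0)$.
   - If it obeyed and $j\ge1$, move to $(Sw,j^-)$ with probability $\theta(w,j)$, and otherwise to $(Sw,j)$.
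   - If it disobeyed and $j+1<D$, move to $(Sw,j+1)$.
   - If it disobeyed and $j+1=D$, *overflow*: move to $\bot_1$.
3. **At any other state:** with probability $\xi$, *jump* to $(w^\circ,0)$ if the agent obeyed and to $\bot_1$ if it did not. Otherwise:
   - From $\bot_k$ move to $\bot_{k+1}$, or to $\emptyset$ if $k=K$.
   - At a listening state, append the current action and signal. If the record now has length $n$, compute $\hat\omega$, with first letters $\hat\omega_1$. With probability $\alpha(\hat\omega_1)$, move to $\bot_k$ with $k\sim\varrho$. Otherwise move to $(w,0)$ with $w\sim\Pi(\cdot|\hat\omega)$.

We call overflows and jumps *accidents*. All agents restart together with probability $\zeta^N$, so the joint chain has a unique invariant law $\pi$.

### 5.3 The Induced Subjective Model

All estimates in this subsection are uniform over the parameters $(\theta,\chi)$ of all agents, and over the states and times mentioned. We repeatedly use the fact that play states ignore signals. Until an agent leaves them, its states and actions depend only on its starting state and its private randomness.

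**Lemma 5.2.** *There is $c>0$ such that the following hold for each agent.*

*(i) From any play state, it remains in play for $M$ periods with probability $1-o(1)$. In each period $t\in[\Lambda^{3/2},M]$, it is at home and obeys with probability $1-o(1)$. If it starts at home, this holds for each $t\in[0,M]$.*

*(ii) From home, it spends the next $t$ periods in play with positive debt with probability at most $(1-c)^t$.*

*(iii) In stationarity, positive debt has probability $o(1)$, and an accident occurs in a given period with probability at most $\zeta e^{-c\Lambda}$.*

*Proof.* Put $c=c_0/8$ and $\Theta=c/(A\varepsilon)\to\infty$. Let $f(0)=0$ and $f(j)=\Theta^j$ for $j\ge1$. Count an overflow as one visit to $j=D$, and otherwise set $f=0$ outside play. The debt rises with probability at most $A\varepsilon$. A positive debt falls, or is erased by a restart, with probability at least $c_0/2$. Once $\Theta\ge2$, it follows that

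$$E[f(j_{t+1})\mid\text{past}]\le(1-c)f(j_t)+c\,1_{\{j_t=0\}}.\tag{8}$$

This gives (ii). For the process stopped on leaving play, it gives $Ef(j_t)\le(1-c)^tf(j_0)+1$. Hence

$$P(j_t\ge1)\le\frac{(1-c)^tf(j_0)+1}\Theta,\qquad P(\text{overflow at time }t)\le\frac{(1-c)^t}\Theta+\Theta^{-D}.$$

By (7), $\Theta^D=e^{(\tau'+o(1))\Lambda}$, so $M\Theta^{-D}\to0$. Since also $\zeta M\to0$, part (i) follows.

Play is entered only at home, so (8) shows that the stationary mean of $f$ over play states is at most one. Thus positive debt has probability at most $1/\Theta$. By (8) again, an overflow has probability at most $\Theta^{-D}$. A jump has probability at most $\xi$. Part (iii) follows from (7) after decreasing $c$. □

**Lemma 5.3.** *Suppose Agent $i$ is at $\emptyset$ and all others are in play. With probability $1-o(1)$, no restart or accident occurs in the next $n$ periods, $\hat\omega$ equals the others' words, and the others are at home and obey in the period that follows.*

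*Proof.* Lemma 5.2(i) and $n\xi\le n\zeta\to0$ give everything except the claim about $\hat\omega$. They also show that each other agent plays its current letter in all but an expected fraction $o(1)$ of the $n$ periods.

Whatever Agent $i$ plays, the differences between $\varphi^{ii'}_\kappa$ and the indicator vectors of the actual actions are martingale differences of size $O(1/\kappa)$. Their average over a residue class has second moment $O(1/(\kappa^2n))=o(1)$. So all letters are identified with probability $1-o(1)$. Since $L$ divides $n$, the words at the end of the record equal those at its start. □

**Lemma 5.4.** *The stationary law of $\mathbf U_0$ tends to $\mu_\Pi$. For late terms of the sequence every state of every agent has positive probability, and*

$$R((w,j),u)=r(u,\lambda_w)+o(1),\qquad R(\bot_k,u)\le m+2\eta+o(1).\tag{9}$$

*Proof.* We write $\pi(y)$ for the stationary probability that the agent under discussion is at $y$.

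*Step 1: agents are almost always at home.* Let $\Phi$ be the probability per period that a completed record sends the agent to a threat state. Counting arrivals gives

$$\pi(\bot_k)\le\Phi\sum_{k'\le k}\varrho_{k'}+\zeta e^{-c\Lambda},\qquad\pi(\emptyset)\le\zeta+\pi(\bot_K),\qquad\Phi\le\eta\,\pi(\emptyset).\tag{10}$$

Thus $\pi(\emptyset)$ and each $\pi(\bot_k)$ are $O(\zeta)$. Records of any given length have total probability at most $\pi(\emptyset)$. So the agent is outside play with probability $O(\zeta(n+K))=o(\zeta M)$. By Lemma 5.2(iii), it is at home with probability $1-o(1)$.

*Step 2: the words have law $\Pi+o(1)$.* Let $\nu(\omega)$ be the stationary probability that all agents are in play with word profile $\omega$. Compare times $0$ and $M$. Each of the following has probability $o(\zeta M)$: some agent is outside play at time $0$; an accident occurs; two or more restarts occur. Outside these events, if nobody restarts, the words at times $0$ and $M$ agree, because $L$ divides $M$.

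With probability $\zeta M(1+o(1))$, independently of $X_0$, there is exactly one restart and it is Agent $i$'s. Its time is uniform, so with conditional probability $1-o(1)$ at least $n\sqrt\Lambda$ periods remain. The number of listening rounds before the agent returns to play is dominated by a geometric variable with continuation probability $\eta$. A round and the threat spell after it last at most $n+K$ periods. Apply Lemma 5.3 to each round. Up to $o(1)$ in total variation, the agent is back in play by time $M$ with a word drawn from $\Pi$ given the others' words. Rotation invariance preserves this conditional law until time $M$.

Let $\Gamma^i$ be the kernel that redraws $\omega^i$ from $\Pi(\cdot|\omega^{-i})$. Stationarity now gives

$$\nu=(1-N\zeta M)\nu+\zeta M\sum_i\nu\Gamma^i+o(\zeta M).$$

Every limit point of $\nu$ is therefore a probability law invariant under $N^{-1}\sum_i\Gamma^i$. This kernel is irreducible because $\Pi$ is positive, and it preserves $\Pi$. Hence $\nu\to\Pi$. With Step 1, this proves the claim about $\mathbf U_0$, and proves (9) at home states.

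*Step 3: states with positive debt.* These states are rare, so a relative estimate is needed. Let $y=(w,j)$ with $j\ge1$. It is reached from home by $j$ consecutive deviations, so $\pi(y)\ge e^{-O(\Lambda)}$. Split the event $\{Y^i_0=y\}$ according to the last time $-t$ at which Agent $i$ was at home. By Lemma 5.2(ii) and $n\ge\Lambda^2$, the terms with $t>n$ have total probability $O(e^{-c\Lambda^2})=o(\pi(y))$.

For $t\le n$, the corresponding event is the intersection of $\{Y^i_{-t}=(S^{-t}w,0)\}$ with an event determined by Agent $i$'s later private randomness. Condition on it. By Steps 1 and 2, up to $o(1)$ the others are at home at time $-t$, with words of law $\Pi(\cdot|S^{-t}w)$. Their private randomness is unaffected by the conditioning. By Lemma 5.2(i), with probability $1-o(1)$ they remain in play and use their current letters at time $0$. So $U^{-i}_0$ has conditional law $\lambda_w+o(1)$, uniformly in $t\le n$. This proves the first part of (9).

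*Step 4: threat states.* Call a listening round *fresh* if it begins with a restart. The restart is independent of the others' states. By Steps 1 and 2 and Lemma 5.3, the probability that Agent $i$ has just reached $\bot_k$ from a fresh round, and that the others play $u^{-i}$, is

$$\zeta\varrho_k\big(\mu_\Pi(u^{-i})\alpha(u^{-i})+o(1)\big)=\zeta\varrho_k\big(\eta'\lambda^*(u^{-i})+o(1)\big).\tag{11}$$

Every other round begins on leaving $\bot_K$. By (10), $\Phi\le\zeta\eta'+\eta\Phi+o(\zeta)$. Moreover $\sum_{k'\le k}\varrho_{k'}\le\varrho_k/(1-\eta)$, and $\varrho_k\ge(1-\eta)\eta^K=e^{-o(\Lambda)}$. The accident term in (10) is therefore $o(\zeta\varrho_k)$, and

$$\pi(\bot_k)\le\frac{\zeta\varrho_k\eta'}{(1-\eta)^2}\,(1+o(1)).$$

So the arrivals in (11) make up a fraction at least $1-2\eta-o(1)$ of the visits to $\bot_k$. On these visits every action has mean reward at most $m+o(1)$. This proves the second part of (9).

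Steps 2–4 show that play and threat states have positive probability. Listening states do too, because actions and signals have full support. □

### 5.4 Incentives

*Proof of Theorem 5.1.* It remains to choose $(\theta,\chi)$ so that obedience is strictly optimal. Define the intended loss from debt by

$$\Delta(w,0)=0,\qquad\Delta(w,j)=\Delta_j+(1-\beta)h(w)\quad(1\le j\le D).$$

Let $\bar\beta=\beta(1-\zeta)$.

*Step 1: repayment probabilities.* Put $\mathcal E(w,j)=\Delta(w,j)-\Delta(w,j^-)$ for $j\ge1$. Treating $j>s$ and $j\le s$ separately, and using $g\beta^{-j-s}\le g+\ell$, we obtain

$$2+2\|h\|\le gs-\|h\|\le\frac{\mathcal E(w,j)}{1-\beta}\le C_1.$$

Given the rewards $R$ induced by $(\theta,\chi)$, define $\hat\theta(w,j)$ for $1\le j<D$ by

$$\Delta(w,j)=(1-\beta)\big[R((w,0),w_1)-R((w,j),z_w)\big]+\bar\beta\big[\Delta(Sw,j)-\hat\theta(w,j)\,\mathcal E(Sw,j)\big].\tag{12}$$

By (9) and $\zeta=o(1-\beta)$,

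$$\bar\beta\,\hat\theta(w,j)\,\frac{\mathcal E(Sw,j)}{1-\beta}=B(w)-h(w)+h(Sw)-\Delta_j+o(1).$$

By (6), the right side lies between $c_1-o(1)$ and $1+2\|h\|+o(1)$. Hence, for late terms of the sequence, $\hat\theta(w,j)\in[c_0,1]$ for every choice of $(\theta,\chi)$.

*Step 2: a fixed point.* For each agent form an auxiliary MDP from the subjective one. At play states allow only the prescribed action. At other states allow every action and treat it as obedient, so that jumps lead to $(w^\circ,0)$. The stored action is a fresh private draw, so it does not affect the conditional law of the others' actions and can be left out of this MDP. Let $W$ be its value function.

The invariant law is unique, hence continuous in $(\theta,\chi)$, and it charges every state of each agent. So $\hat\theta$ and the auxiliary MDPs are continuous in $(\theta,\chi)$. Map the parameters of all agents to the set of $(\hat\theta,\hat\chi)$ in which each $\hat\chi(\cdot|y)$ is supported on optimal actions of the auxiliary MDP. This correspondence maps a compact convex set into itself, has nonempty convex values, and has a closed graph. Kakutani's theorem gives a fixed point, which we use from now on.

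Subtract the equation for $W(w,j)$ from the equation for $W(w,0)$. The restart terms cancel, and the differences $W(w,0)-W(w,j)$ solve the same linear system as $\Delta$ does in (12). This system is a contraction, so

$$W(w,j)=W(w,0)-\Delta(w,j),\qquad0\le j<D.$$

By (9), $W(w,0)=\langle\bar r\rangle(w)+o(1)$. From $\bot_1$ the agent passes through all $K$ threat states with probability $1-o(1)$, whatever it does. Hence $W(\bot_1)\le m+2\eta+\beta^K+o(1)\le m+3\eta+o(1)$. By the choice of $\eta$, eventually

$$W(\bot_1)<W(w,0)-\Delta(w,D)<W(w,0)\qquad\text{for all }w.\tag{13}$$

*Step 3: obedience at play states.* At $(w,j)$, consider an action $u$ that is not prescribed, followed by the continuation values $W$. Using (13) when $j=D-1$, its value exceeds $W(w,j)$ by at most

$$(1-\beta)\big[R((w,j),u)-R((w,0),w_1)\big]+\Delta(w,j)-\bar\beta\Delta(Sw,j+1).$$

For $j\ge1$ we have $\beta\Delta_{j+1}-\Delta_j=(1-\beta)g$. By (9) and (6), the expression is at most

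$$(1-\beta)\big[G(w)+h(w)-h(Sw)-g+o(1)\big]\le(1-\beta)\big[-c_1+o(1)\big]<0.$$

For $j=0$ it is at most $(1-\beta)[1-gs+\|h\|+o(1)]<0$.

*Step 4: obedience at the other states.* Restore the stored action, keeping only the pairs $(y,z)$ with $\chi(z|y)>0$. With continuation values $W$, the action $z$ has value $W(y)$ at $(y,z)$. Any other action redirects the jump to $\bot_1$. By (13), its value is at most

$$W(y)-\bar\beta\,\xi\,\big[W(w^\circ,0)-W(\bot_1)\big]<W(y).$$

Thus $W$ solves (1), and the prescribed action is the unique maximizer at every state. The profile is a strict equilibrium, and its outcome tends to $\mu_\Pi$ by Lemma 5.4.

*Step 5: deviations go unpunished.* From the stationary law, all agents start at home with probability $1-o(1)$, and their words have law $\Pi+o(1)$. By Lemma 5.2(i), in each of the next $M$ periods the others play their letters with probability $1-o(1)$, whatever Agent $i$ does. Let $\psi$ attain $b^i(\mu_\Pi)$. Since $M(1-\beta)\to\infty$, applying $\psi$ to the successive letters of its initial word earns Agent $i$ at least $b^i(\mu_\Pi)-o(1)$.

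Finally, let $\mu_\Pi\to\mu$ by Lemma 5.1, slowly enough along the sequence. □

**Examples.**

- **Fixed Private Monitoring.** For any fixed $\kappa$ we have $\delta=1$. Every strictly individually rational outcome is then approximated by strict equilibria. By Proposition 2.1, online Q-learners with these memories converge to them with positive probability from any initial tables.

- **Comparison with Nash Equilibria.** Take $\varepsilon=(1-\beta)^2$ and $\kappa=e^{-1/(1-\beta)}$. Then $(1-\beta)d=1/\log(1/(1-\beta))\to0$, so the folk theorem holds. Along the same sequence, the bound of Sugaya & Wolitzky (2023) forces the discounted action distributions of all Nash equilibria towards $\mathcal P_0$.

- **The Prisoner's Dilemma.** At mutual cooperation, $b^i>v^i=a^i>m^i$, so (3) holds only for $\delta=1$. Under Assumptions 2.1 and 4.1, full cooperation is therefore a limit outcome if and only if
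$$(1-\beta)\,\frac{\log(1/\kappa)}{\log(1/\varepsilon)}\to0.$$
In particular, the condition $\delta=1$ in the folk theorem cannot be weakened.

- **Sharpness of Theorem 3.1.** Let $0<\delta'<\delta<1$, and give two agents the actions $\{0,1,2\}$. Both receive zero if either plays $0$. Otherwise an agent receives $1-\delta'$ for action $1$ and $1$ for action $2$. At the profile $(1,1)$ we have $b^i=1$ and $m^i=a^i=0$. Theorem 5.1(b) gives equilibria in which deviating truly gains $\delta'-o(1)$. Theorems 3.1 and 3.2 bound this gain by $\delta+o(1)$. Since $\delta'$ can be arbitrarily close to $\delta$, both the exponent and the leading constant in Theorem 3.1 are asymptotically sharp.

## 6 Conclusion

We studied the outcomes of subjective Q-learning equilibria in repeated games, over all finite memories. The number $\beta^{\log\kappa^2/\log\varepsilon}$ separates a regime in which only static incentives survive from one in which a folk theorem holds without enforcement. The restrictions come from a bound on how fast agents can forget, and the constructions show that this bound can be used in full.

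Two questions remain open. For $0<\delta<1$ and mixed outcomes in games without money burning, (3) is necessary and (5) is sufficient, but we do not have an exact description. Also, the memories in Theorem 5.1 are large and are designed for the target outcome, and the probability in Proposition 2.1 may be very small. Theorem 4.1 applies to every memory, but we do not know which of the permitted outcomes a standard one, such as a history window, can sustain.

## References

D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58(5):1041–1063, 1990.

Anonymous. Agentic subjective Q-learning equilibrium. Manuscript under double-blind review, n.d.

G. Ashkenazi-Golan, D. Mergoni Cecchelli, E. Plumb, and C. Possnig. The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem. arXiv:2411.12725, 2024 (revised version).

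E. Calvano, G. Calzolari, V. Denicolò, and S. Pastorello. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*, 110(10):3267–3297, 2020.

S. Dong, B. Van Roy, and Z. Zhou. Simple agent, complex environment: Efficient reinforcement learning with agent states. *Journal of Machine Learning Research*, 23, 2022.

N. Dudebout and J. S. Shamma. Empirical evidence equilibria in stochastic games. In *51st IEEE Conference on Decision and Control*, pp. 5780–5785, 2012.

C. Fershtman and A. Pakes. Dynamic games with asymmetric information: A framework for empirical work. *Quarterly Journal of Economics*, 127(4):1611–1661, 2012.

D. Fudenberg and D. K. Levine. Self-confirming equilibrium. *Econometrica*, 61(3):523–545, 1993.

S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 6(6):721–741, 1984.

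A. Hamed, J. R. Marden, and J. S. Shamma. Learning empirical evidence equilibria under weak environmental coupling. arXiv:2605.17848, 2026.

J. M. Horowitz and M. Esposito. Thermodynamics with continuous information flow. *Physical Review X*, 4:031015, 2014.

A. D. Kara and S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. *Transactions on Machine Learning Research*, 2024.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

K. Lopes de Moraes and R. De-Losso. Algorithmic collusion without deterrence: Auditing the punishment mechanism in Q-learning pricing agents. arXiv:2610.21867, 2026.

N. Saldi, G. Arslan, and S. Yüksel. Existence of ϵ-Nash equilibria in nonzero-sum Borel stochastic games and equilibria of quantized models. arXiv:2411.10805, 2024.

A. Satpathy. Coarse learning in Markov decision problems. arXiv:2612.17088, 2026.

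S. P. Singh, T. Jaakkola, and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. In *Machine Learning Proceedings 1994*, pp. 284–292, 1994.

S. Still, D. A. Sivak, A. J. Bell, and G. E. Crooks. Thermodynamics of prediction. *Physical Review Letters*, 109:120604, 2012.

J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *Journal of Machine Learning Research*, 23(12):1–83, 2022.

T. Sugaya. Folk theorem in repeated games with private monitoring. *Review of Economic Studies*, 89(4):2201–2256, 2022.

T. Sugaya and A. Wolitzky. Monitoring versus discounting in repeated games. *Econometrica*, 91(5):1727–1761, 2023.

B. Yongacoglu, G. Arslan, and S. Yüksel. Mean-field games with finitely many players: Independent learning and subjectivity. *Journal of Machine Learning Research*, 25(419):1–69, 2024.
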